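# A Generalized Bisimulation Metric between a Small Model and a Black-Box Simulator: From Doubly Exponential Lower Bounds to Equivalence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized bisimulation metric (GBSM) has been proposed as a measure of how faithfully a model represents an environment. Its tabular sample complexity bounds grow with the number of environment states, which is usually enormous. We study a known model with $n$ states and an environment given by a simulator, and show that a small model does not make estimation tractable.

Let $H=1/(1-\gamma)$. For every $\alpha<1/2$, estimating the GBSM to additive error $1$ requires $\exp(H^{\alpha})$ simulator calls, even with a single action and $n=O(\log H)$. More generally, error $\epsilon\ge1$ requires $(H/\epsilon)^{2^{\Omega(n)}}$ calls for all sufficiently large $n\le\log_2(H/\epsilon)$, which is doubly exponential in $n$. In contrast, distinguishing distance $0$ from distance at least $\epsilon\le 1$ takes only $(nH/\epsilon)^{O(n)}$ calls. The lower bounds are unconditional and extend to control problems with logarithmically many controlled states.

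## 1 Introduction

Bisimulation metrics compare states of a Markov decision process (MDP) through their rewards and transition laws [2]. Tao, Xu and You [1] developed the GBSM, which compares states of two different MDPs, together with a variant that extends the on-policy metric of Castro [3]. Their leading application is sim-to-real transfer, where the GBSM scores a model against an environment. Their estimator samples every environment state. The streaming estimator of Calo et al. [5] also has a sample bound polynomial in the sizes of both state spaces.

The structure of the GBSM suggests that this dependence might be avoidable. Its recursion never compares two environment states with each other. Against an $n$-state model, each environment state is summarized by $n$ distances, and only $(H/\epsilon)^{O(n)}$ such summaries are distinguishable at accuracy $\epsilon$. It is natural to hope for a sample complexity of about this size.

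Earlier work gives some support to this hope. Sparse sampling [6] removes the dependence on the state space at a cost exponential in $H$. The accompanying lower bound uses actions that steer the simulator, and a fixed policy leaves no such actions. For uncontrolled simulators, Goldberg and Chen [7] solve optimal stopping with horizon $T$ from $\exp(O(\epsilon^{-2}))T^{O(1/\epsilon)}$ sample paths. Cetin, Chen and Goldberg [8] avoid exponential dependence on the horizon for online packing. The exponential bounds of Shapiro [9] concern one method, sample average approximation. We therefore ask:

*Q1. Does a small model remove the exponential dependence on the horizon when the environment is a black box?*

*Q2. Is it easier to check that a model is exact than to measure its error?*

The answer to Q1 is no. A model with $O(\log H)$ states already forces $\exp(H^{\Theta(1)})$ samples, as an arbitrary polynomial-size model does (Theorems 4.2 and 4.4). The hard model is an explicit shift register of fair coins. The answer to Q2 is yes: at the same model size, $H^{O(\log H)}$ samples test equivalence (Theorem 4.5). To our knowledge, the published literature contains no doubly exponential lower bound for this problem.

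The construction starts from Shamir's secret sharing [10], composed recursively [11], with the soundness argument of the sum-check protocol [12]. These tools alone give a bound singly exponential in a power of $n$, because each sharing step lets a false claim become true with probability $1/\mathrm{poly}(n)$. Parallel repetition reduces this error but multiplies the number of states. The new step, Lemma 3.3, squares the error while *adding* only a constant number of states. We then alternate composition and error reduction, a pattern familiar from Dinur's gap amplification [13].

## 2 Background

**Generalized Bisimulation Metric.** We consider finite MDPs $\mathcal M_i=\langle\mathcal S_i,\mathbb P_i,R_i,\gamma\rangle$, $i=1,2$, with one action, rewards in $[0,1]$ and $0<\gamma<1$. Equivalently, a policy has been fixed. The standard, lax and on-policy metrics of [1] then coincide with the unique solution of

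$$d(s,s')=|R_1(s)-R_2(s')|+\gamma W_1\big(\mathbb P_1(\cdot|s),\mathbb P_2(\cdot|s');d\big).\tag{1}$$

Our lower bounds therefore apply to all three.

**Causal Couplings.** A causal coupling is an adapted process $(X_t,Y_t)$ started at $(s,s')$ such that, given the joint past, $X_{t+1}\sim\mathbb P_1(\cdot|X_t)$ and $Y_{t+1}\sim\mathbb P_2(\cdot|Y_t)$. Iterating (1) gives the standard identity (see [4])

$$d(s,s')=\min_{\text{causal couplings}}\ \mathbb E\sum_{t\ge0}\gamma^t|R_1(X_t)-R_2(Y_t)|.\tag{2}$$

The minimum is attained by using an optimal transport plan at every step.

**Sampling Model.** The algorithm knows $\mathcal M_1$, $s$, $\gamma$, and the name and reward of $s'$. States of $\mathcal M_2$ have arbitrary names. In one call, the algorithm submits any name and receives the name of an independently sampled successor, together with the rewards of both states. Calls may be adaptive and computation is unrestricted.

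Let $N(n,H,\epsilon)$ be the least number of calls sufficient to estimate $d(s,s')$ within $\epsilon$ with probability $2/3$, for every $\mathcal M_1$ with at most $n$ states and every finite $\mathcal M_2$.

## 3 Relays

We first construct a one-player game in which a secret is repeatedly re-encoded. A player who starts with the true secret can follow it, and a player who starts with a false one rarely catches up. An observer needs many branches of the game to learn anything about the initial secret.

**Definition 3.1 (Relay).** A relay from $A$ to $B$ of *length* $T$ has finite position sets $W_0=A,W_1,\dots,W_T=B$. Its *width* is $\max_t|W_t|$. Each round $t$ draws a public coin and a hidden coin, either of which may be trivial. All coins are independent and have fixed laws. The public coin of round $t$ determines a relation $E_t\subseteq W_{t-1}\times W_t$. An *input* $b\in A$ and the coins determine an *output* $\beta\in B$.

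A *play* is a sequence $Z_t\in W_t$ adapted to a filtration $(\mathcal F_t)$ for which the coins of round $t$ are $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. In particular, the player may see the hidden coins once they are drawn. A play is *legal* if $(Z_{t-1},Z_t)\in E_t$ for all $t$. It *wins* if it is legal and $Z_T=\beta$.

The relay has *error* $e$ and *threshold* $D$ if the following hold.

1. **Completeness.** For every $b$, some *honest* play starts at $b$ and always wins, with $Z_t$ a function of $b$ and the coins up to round $t$.
2. **Soundness.** Every play with $Z_0\ne b$ wins with probability at most $e$.
3. **Privacy.** Take a rooted tree with fewer than $D$ leaves, all at depth $T$. At each node of depth $t\ge1$, fix an arbitrary round-$t$ public coin and draw an independent round-$t$ hidden coin. Each root-to-leaf path then has an output. The joint law of these outputs does not depend on $b$.

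Soundness also holds conditionally on $\mathcal F_0$, since a conditioned play is again a play. Privacy with $D=1$ is vacuous.

**Lemma 3.2 (Composition).** Let $G$ be a relay from $A$ to $B$ with error $e$ and threshold $D$. Let $G'$ be a relay from $B$ to $C$ with error $e'$ and threshold $D'$. Running $G'$ on the output of $G$ gives a relay with error $1-(1-e)(1-e')\le e+e'$ and threshold $DD'$. Its length is the sum of the lengths and its width is the maximum of the widths.

*Proof.* Honest plays concatenate. A play with $Z_0\neq b$ loses $G$ with probability at least $1-e$. It is then either illegal already, or starts $G'$ at a false position and loses with conditional probability at least $1-e'$.

For privacy, take a tree with fewer than $DD'$ leaves. Call a node at the junction of $G$ and $G'$ *heavy* if it has at least $D'$ leaves below it. Condition on the hidden coins of $G$. The outputs below different junction nodes are independent. Below a node that is not heavy, their law does not depend on the input at that node.

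The conditional law of all outputs therefore depends only on the outputs of $G$ at heavy nodes. There are fewer than $D$ heavy nodes, so the joint law of those outputs does not depend on $b$. ∎

The next lemma runs two copies of a relay. Storing one position while playing the other copy would multiply the width. Instead, we schedule a separate run for each possible stored value, so that the time of entry records that value.

**Lemma 3.3 (Squaring the error at additive cost in width).** Let $G$ be a relay from $[q]$ to $[q]$ with length $T$, width $w$, error $e$ and threshold $D$. For every set $A$ with $|A|\le q^2$, there is a relay from $A$ to $[q]^2$ with

- length $1+2(qT+2q+1)$,
- width at most $\max\{w+q^2,q^5\}$,
- error $(e+3/q)^2$ and threshold $D$.

*Proof.* All random functions below are uniform and independent.

*Construction.* The first round draws public random functions $f_1,f_2:A\to[q]$ and moves position $z$ to $(f_1(z),f_2(z))$. The *true digits* are $b_i=f_i(b)$. Two passes follow. Pass $i$ replaces digit $i$ and preserves the other digit. Write the position in this pass as $(z,u)$, where $z$ is digit $i$ and $u$ is the other digit. The pass has three stages.

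(a) For $v=1,\dots,q$ in turn, run $G$ on input $b_i$ with fresh coins, and call its output $\beta_v$. During run $v$, a player with $u\ne v$ must stay at $(z,u)$. A player with $u=v$ must play $G$ from $z$ and holds only its position in $G$. If it finishes at $z'$, its position becomes $(z',v)$. Thus the position sets in run $v$ are

$$W_t(G)\ \sqcup\ \big([q]\times([q]\setminus\{v\})\big),$$

where $W_0(G)$ and $W_T(G)$ are identified with $[q]\times\{v\}$. These sets have at most $w+q^2$ elements.

(b) The position is extended by an accumulator $a\in[q^2]$, initially $1$. A true accumulator $a^*$ also starts at $1$. For each $v=1,\dots,q$ there are two rounds. In the first, the player writes a guess $y_v\in[q]$, which must equal its current $z$ if $v=u$ and is unrestricted otherwise. In the second, a public random function $\phi_v:[q^2]\times[q]\to[q^2]$ is drawn, the updates

$$a\leftarrow\phi_v(a,y_v),\qquad a^*\leftarrow\phi_v(a^*,\beta_v)$$

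are made, and the guess is erased. There are at most $q^5$ positions $(z,u,a,y_v)$.

(c) A public random function $\psi:[q^2]\to[q]$ is drawn and the position becomes $(\psi(a),u)$. Digit $i$ of the output is defined to be $\psi(a^*)$.

The length and width are as claimed.

*Completeness.* A player with $z=b_i$ plays run $u$ honestly and finishes at $\beta_u$. It may then write $y_v=\beta_v$ for every $v$, which keeps $a=a^*$.

*Soundness.* Condition on the past at the start of a pass, and suppose $z\ne b_i$. The player wins run $u$ with probability at most $e$. If it loses that run and its play is legal, then $y_u\ne\beta_u$.

In that case $\phi_u$ is applied to distinct arguments. The arguments of every later $\phi_v$, and of $\psi$, remain distinct until a collision occurs. Each function is drawn after its two arguments are fixed. Hence the probability that the pass is legal and ends with the correct digit is at most

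$$e+q\cdot q^{-2}+q^{-1}=e+2/q.$$

Now let $Z_0\ne b$. The indicators $I_i=\mathbf 1[f_i(Z_0)=b_i]$ are independent with mean $1/q$. Winning requires success in both passes, because pass 2 preserves digit 1. The winning probability is therefore at most

$$\mathbb E\prod_{i=1}^2(I_i+e+2/q)=(e+3/q)^2.$$

*Privacy.* Fix a tree with fewer than $D$ leaves and fix its public coins. For each of the $2q$ runs of $G$, every node at which that run starts is the root of a subtree of depth $T$ with fewer than $D$ leaves. These subtrees use disjoint sets of hidden coins, so their output vectors are independent.

By privacy of $G$, the law of each vector does not depend on its input $b_i$. The final outputs are functions of these vectors and the public coins, so their law does not depend on $b$. ∎

It matters that the output fingerprints all $q$ runs. Using only the run entered by the honest player could reveal the other digit.

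**Theorem 3.4 (Relays with doubly exponential threshold).** Let $q\ge32$ be a power of two. For every $\ell\ge0$ there is a relay $G_\ell$ from $[q]$ to $[q]$ with

$$\text{width}\le q^5+\ell q^2,\qquad \text{length}\le2q^{2\ell},\qquad \text{error }5/q,\qquad \text{threshold }2^{(q/16)^\ell}.$$

Given the round number, its output can be computed from the stream of coins with at most $C_q^{\ell+1}$ memory configurations, where $C_q$ depends only on $q$.

*Proof.* Identify $[q]$ with the field $\mathbb F_q$. In the first round of $G_0$, a hidden uniform $h$ is drawn and the player moves from $z$ to any $(z,h')$. In the second round, a public uniform $u$ is drawn and the player moves to $uz+h'$. The output is $ub+h$.

The honest player takes $h'=h$. If $z\ne b$, exactly one value of $u$ wins. The output on a single path is uniform. Thus $G_0$ has width $q^2$, length $2$, error $1/q$ and threshold $2$.

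Given $G_\ell$, Lemma 3.3 yields relays into $[q]^2$ with error $64/q^2$. Compose $L=q/16$ of them, the first from $[q]$ and the rest from $[q]^2$. Then apply a public random function $[q]^2\to[q]$ to both the position and the output. This last round is a relay with error $1/q$ and threshold $1$. Call the result $G_{\ell+1}$.

By Lemma 3.2, its error is at most $64L/q^2+1/q=5/q$, and its threshold is the $L$-th power of that of $G_\ell$. Its width and length satisfy

$$w_{\ell+1}\le\max\{w_\ell+q^2,q^5\},\qquad T_{\ell+1}=L(2qT_\ell+4q+3)+1\le q^2T_\ell.$$

To compute the output, it suffices to store the current input, two digits, at most $q$ values $\beta_v$, the accumulator $a^*$, and the memory for one run of $G_\ell$. ∎

## 4 Applications to Sampling-Based Estimation of the GBSM

### 4.1 Embedding a Relay into the GBSM

A player in a relay chooses its moves, whereas $\mathcal M_1$ has a fixed transition law and the only costs are reward differences. The following theorem shows that the coupling in (2) can nevertheless act as the player.

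**Theorem 4.1 (Embedding).** For every power of two $w\ge2$, there is a model $\mathcal M_1$ with $16w$ states and the following property. Suppose there is a relay with at least two inputs, width at most $w$, length $T$, error $1-g$ and threshold $D\ge2$. If $\epsilon\ge1$ and

$$H/\epsilon\ \ge\ 10^4\,w^5T/g,\tag{3}$$

then estimating the GBSM from $\mathcal M_1$ within $\epsilon$ requires at least $D$ calls.

*Proof Sketch.* The model is a shift register of fair bits. The environment supplies a fresh random pad, so that any sequence of moves, added to the pad, looks like fair bits. A small perturbation of the environment's reward distribution charges exactly for illegal moves. The relay is repeated with one fixed input. Completeness and soundness separate the two resulting distances, and privacy hides the input. (See Appendix A for the complete proof.) ∎

### 4.2 Sample Complexity of Estimation

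**Theorem 4.2 (Lower bounds for GBSM estimation).**

(i) For every $0<\alpha<1/2$ there is a constant $C$ such that, for all $H\ge C$,

$$N(\lceil C\log H\rceil,H,1)\ \ge\ \exp(H^\alpha).$$

(ii) There are absolute constants $c,C>0$ such that, whenever $\epsilon\ge1$ and $C\le n\le\log_2(H/\epsilon)$,

$$N(n,H,\epsilon)\ \ge\ (H/\epsilon)^{2^{cn}}.$$

*Proof.* (i) Choose a power of two $q\ge32$ with $\alpha'=\log(q/16)/\log(q^2)>\alpha$. Let $\ell$ be the least integer with $(q/16)^\ell\ge2H^\alpha$. Then $G_\ell$ has width $O(\log H)$, length $O(H^{\alpha/\alpha'})$, error at most $1/2$ and threshold at least $\exp(H^\alpha)$. Round its width up to a power of two. Since $\alpha/\alpha'<1$, condition (3) holds for large $H$.

(ii) Put $\Gamma=H/\epsilon$, $q=32$, $C=2^{31}$, $\ell=\lfloor n/2^{16}\rfloor$ and $J=\lfloor\frac12\log_2\Gamma\rfloor$. Compose $J$ copies of $G_\ell$. By Lemma 3.2 and $n\le\log_2\Gamma$, the result has

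$$g\ge2^{-J}\ge\Gamma^{-1/2},\qquad T\le2J\,2^{10\ell}\le\Gamma^{1/100}\log_2\Gamma,\qquad D=2^{J2^\ell}\ge\Gamma^{2^\ell/3}.$$

Rounding the width up to a power of two $w$ gives $16w\le2^{30}+2^{15}\ell\le n$. In particular $w\le\log_2\Gamma$. Since $\log_2\Gamma\ge C$, condition (3) holds, and Theorem 4.1 applies. ∎

The lower bound can also be stated in terms of the size of the environment. It shows that the polynomial dependence on $|\mathcal S_2|$ in [1, 5] persists even for a model of doubly logarithmic size.

**Corollary 4.3 (Dependence on the environment size).** For infinitely many $S$, estimating the GBSM within $1$ requires $S^{1/2-o(1)}$ calls on instances with $|\mathcal S_2|=S$, $|\mathcal S_1|=O(\log\log S)$ and $H\le(\ln S)^3$.

*Proof.* Take $\alpha=1/3$ in Theorem 4.2(i). The environment of Appendix A has $S=100D^2|\mathcal L|$ states, where $\mathcal L$ is its set of latent states. The memory bound in Theorem 3.4 gives $|\mathcal L|=H^{O(1)}$, while $D\ge\exp(H^{1/3})$. ∎

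For comparison, sparse sampling [6] adapts to (1) as follows.

**Theorem 4.4 (Sparse sampling bound).** For $0<\epsilon\le1$,

$$\ln N(n,H,\epsilon)=O\big(H\log^2(2nH/\epsilon)\big).$$

Consequently, $N(n,H,1)=\exp(H^{\Theta(1)})$ throughout the range $C\log H\le n\le H^{O(1)}$.

*Proof.* Let $d_t$ be the iterates of (1) from $d_0=0$. For $T=\lceil H\ln(2H/\epsilon)\rceil$ we have $\|d-d_T\|_\infty\le\epsilon/2$. To estimate the vector $d_t(\cdot,y)$, draw $m$ successors of $y$, estimate their vectors $d_{t-1}$ recursively, and evaluate (1) with the empirical distribution.

By Kantorovich duality, the transport term for $x\in\mathcal S_1$ equals

$$\max_{\mu\in[0,H]^{\mathcal S_1}}\Big\{\langle\mathbb P_1(\cdot|x),\mu\rangle+\mathbb E_{y'}\min_{x'}\big(d_{t-1}(x',y')-\mu_{x'}\big)\Big\}.$$

The restriction on $\mu$ loses nothing: shift $\mu$ so that its maximum is $H$, then raise its negative entries to zero.

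Put $\delta=\epsilon/(18T)$ and apply Hoeffding's inequality on a $\delta$-net of the cube. For $m=\mathrm{poly}(nH/\epsilon)$, the expected uniform error of the empirical mean is at most $3\delta$. Errors in the successor vectors contribute at most the average of their sup norms. The expected final error relative to $d_T$ is therefore at most $3T\delta=\epsilon/6$. Markov's inequality finishes the proof, and $O(m^T)$ calls are used. ∎

### 4.3 Sample Complexity of Equivalence Testing

Larsen and Skou [14] characterized probabilistic bisimilarity by tests that copy states. The next theorem gives one quantitative test, built from the model, that works against every environment.

**Theorem 4.5 (Upper bound for equivalence testing).** For $n\ge2$ and $0<\epsilon\le1$, an algorithm using $(nH/\epsilon)^{O(n)}$ calls distinguishes $d(s,s')=0$ from $d(s,s')\ge\epsilon$ with probability at least $2/3$.

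*Proof Sketch.* Approximate partition refinement of $\mathcal M_1$ stops after at most $n-1$ splits. Each split can be applied to an environment state with one more level of nested sampling. This gives a randomized encoder from environment states to blocks. The test checks that encoded trajectories follow the model's block transitions. (See Appendix B for the complete proof.) ∎

At $n=C\log H$ and $\epsilon=1$, testing thus takes $H^{O(\log H)}$ calls, while estimation takes at least $\exp(H^\alpha)$.

## 5 Extension to Control with Exogenous Inputs

Consider an uncontrolled Markov chain $Y_t$ given by a simulator, and a controller with $n$ states. Each $Y_t$ displays a set of allowed moves. After seeing $Y_t$, the controller makes one of these moves. The final state $Y_T$ displays a reward in $[0,1]$ for each controller state. Here the lower bound holds at a constant fraction of the range of values.

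**Corollary 5.1 (Lower bound for finite-state control).** Estimating the optimal value within $1/3$ requires $\exp(T^\alpha)$ calls for some $n=O_\alpha(\log T)$, for every $0<\alpha<1/2$ and all large $T$. It requires $2^{2^{\Omega(n)}}$ calls for some $T=2^{O(n)}$.

*Proof.* Let $Y_t$ run $G_\ell$, display the relations $E_t$, and finally reward the position $\beta$. Add an absorbing controller state with reward zero that can always be entered. Pad the horizon with idle rounds if necessary.

Start the controller at a fixed position $a_0$. The value is $1$ if $b=a_0$ and at most $5/32$ otherwise. The displays depend only on the public coins and the output. Step 4 of Appendix A therefore gives a lower bound equal to the threshold of $G_\ell$.

For the first claim, choose $q$ and $\ell$ as in Theorem 4.2(i), with $T$ in place of $H$. For the second, take $q=32$ and $\ell=\Theta(n)$. ∎

In particular, any extension of the guarantee of [7] to a bound $T^{f(n,\epsilon)}$ for $n$-state control must have $f(n,1/3)\ge2^{\Omega(n)}$.

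## 6 Conclusion

**Application and limitation.** A method that scores small models by their GBSM to a black-box environment needs assumptions beyond simulator access. Fast mixing of the model is not enough, since the hard model forgets its initial bits in $O(\log n)$ steps.

The GBSM lower bounds concern additive error at most $H2^{-n}$. They do not cover error equal to a fixed fraction of $H$ as $n$ grows. The constants are large and have not been optimized. We do not determine the exponent of $H$ between $1/2$ and $1$, and we prove no matching estimation upper bound for $n\ll\log H$.

**Discussion.** The GBSM recursion carries only $n$ numbers per environment state, yet evaluating it can require a number of samples doubly exponential in $n$. The reason is that a schedule kept by the environment lets the model reuse its states at every level of a recursion. Exact bisimilarity rules this out, which is why equivalence can be tested so much faster than distance can be estimated.

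## Appendix A: Proof of Theorem 4.1

Fix two inputs $a_0\ne a_1$ and let $b\in\{a_0,a_1\}$. An *episode* runs the relay on input $b$, with $E_1$ restricted to pairs starting at $a_0$, followed by one round with relation $\{(\beta,a_0)\}$. Episodes repeat with fresh coins and the same $b$.

If $b=a_0$, the honest play is legal forever. If $b=a_1$, every play makes an illegal move in each episode with probability at least $g$.

**Step 1: Moving one bit at a time.** Encode the positions of each layer by distinct strings of $\log_2w$ bits, with $a_0$ encoded by zeros. A *label* is a string $(\tau_1,z,\tau_2)$ of $K=\log_2w+2$ bits. We call $\tau_1\tau_2$ its *tag*. A *step* rewrites one coordinate. A *sweep* consists of $K$ steps that visit the coordinates from left to right.

A round with relation $E$ is simulated by $w^2+1$ sweeps under the following rules.

- The first step of the round is legal only if the tag is $00$.
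- There is one sweep for each pair $(u,v)$ of strings. In it, a label $(0,u,0)$ may set $\tau_1=1$ if $(u,v)\in E$. A label with tag $10$ must overwrite $z$ by $v$ and then set $\tau_2=1$. No other bit may change.
- The last sweep must begin with tag $11$. It must reset both tag bits and preserve $z$.

A legal sequence of steps leads from $(0,u,0)$ to $(0,v,0)$ for some $(u,v)\in E$, and every pair in $E$ can be realized. The legality of a step depends only on the time, $E$, the current label and the new bit.

**Step 2: The two MDPs.** The model holds a window $x\in\{0,1\}^{K+1}$ and a parity bit. There are $M=8w$ windows, hence $16w$ states. Number the windows by $\iota(x)\in\{1,\dots,M\}$. The model starts at time $0$ with the zero window and even parity.

At time $2i-1$, the model shifts in a fair bit $x_i$ and has reward $0$. At time $2i$, it keeps its window $X^{(i)}=(x_{i-K},\dots,x_i)$ and has reward $\iota(X^{(i)})/(M+1)$.

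The environment executes step $i$ at time $2i-1$. It draws a fair pad bit $p_i$ and, if a new round begins, the coins of that round. Pads with index $i\le0$ are zero. Its reward is $0$ at time $0$ and at odd times.

We read $x_i\oplus p_i$ as the bit written at step $i$. The window and the last $K+1$ pads then determine the label before the step and the new bit. Let $F_i$ be the set of windows for which this step is illegal.

At time $2i$, the environment draws $J$ uniformly from $\{0,\dots,M+1\}$. If $J\in\iota(F_i)$, it sets $J'=J\pm1$ with a fair sign. Otherwise it sets $J'=J$. Its reward is $J'/(M+1)$.

For integers $j,k$,

$$\tfrac12|j-k-1|+\tfrac12|j-k+1|-|j-k|=\mathbf 1[j=k].$$

The window is fixed before $J'$ is drawn. Under every causal coupling, the expected cost at time $2i$ given the past is therefore

$$\kappa(X^{(i)})+\lambda\,\mathbf 1[X^{(i)}\in F_i],\qquad \kappa(x)=\frac{\mathbb E|\iota(x)-J|}{M+1},\quad \lambda=\frac1{(M+1)(M+2)}.$$

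The law of $X^{(i)}$ does not depend on the coupling. By (2),

$$d=d_0+\lambda\min_{\text{causal couplings}}\ \sum_{i\ge1}\gamma^{2i}\Pr(X^{(i)}\in F_i),\tag{4}$$

where $d_0$ does not depend on $b$.

An episode lasts $P=2K(w^2+1)(T+1)\le16w^3T$ time units. The environment's *latent state* consists of $b$, the time modulo $P$, the current round's coins, the last $K+1$ pads, the current reward, and the memory used to compute $\beta$. This is a finite time-homogeneous Markov chain. Let $\mathcal L$ be the set of latent states reachable for either value of $b$.

**Step 3: The gap.** Suppose $b=a_0$. Set $x_i=z_i\oplus p_i$, where $z_i$ is the bit written by the honest play. The pad $p_i$ is independent of $z_i$ and of the past, so $x_i$ is conditionally fair. This defines a causal coupling with no illegal step, and $d=d_0$.

Suppose $b=a_1$, and take any causal coupling. The coins of each round are independent of the joint past. Within an episode, the decoded positions therefore form a play from $a_0$, defined arbitrarily after the first illegal step. If no step is illegal, this play wins.

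Hence episode $j$ contains an illegal step with probability at least $g$, and that step is charged by time $jP$. Using (4) and $\gamma^P\ge1-P/H$,

$$d-d_0\ge\lambda g\sum_{j\ge1}\gamma^{jP}\ge\lambda g\,(H/P-1).$$

Condition (3) implies $H\ge2P$. Since $\lambda\ge1/(90w^2)$, we obtain

$$d-d_0\ge\frac{gH}{2880\,w^5T}>2\epsilon.$$

An estimator with error $\epsilon$ thus determines $b$ with probability at least $2/3$.

**Step 4: Indistinguishability.** Let the environment have state space $\mathcal L\times[Z]$ with $Z=100D^2$. The second coordinate is redrawn uniformly at each transition. Name the states by a uniformly random bijection. Neither change affects (4).

Consider an algorithm making at most $D-1$ calls, and fix its internal randomness. Define an ideal experiment in which every sampled successor receives a new random name. In this experiment, submitting an unseen name creates a new root at an independent uniformly random state.

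Reveal the bijection only as needed. The real and ideal experiments can then be coupled to agree until a newly drawn state equals an earlier one. At most $2D-1$ states are involved, and each new state has a uniform second coordinate. The experiments therefore disagree with probability at most $\binom{2D-1}{2}/Z\le1/50$.

In the ideal experiment, the sampled states form a forest. Trees grown from new roots have laws that do not depend on $b$. The tree grown from the initial state has fewer than $D$ leaves, since each call adds one node.

Fix any such tree, and extend its leaves by paths to a common depth divisible by $P$. For each episode, keep the nodes at which its relay coins are drawn and join the first-round nodes to a common root. This gives a tree as in Definition 3.1, with input $b$ and fewer than $D$ leaves. Different episodes use independent coins. By privacy, the joint law of all public coins and all outputs $\beta$ does not depend on $b$.

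Every observed reward is a function of these variables, the pads, and independent noise. The law of the observations on each fixed tree therefore does not depend on $b$. The probability of an adaptive transcript equals the probability of its observations on the forest that the transcript specifies. Hence the entire ideal transcript has the same law for both values of $b$.

The two real transcript laws are consequently within total variation distance $1/25$. Determining $b$ with probability $2/3$ in both cases requires distance at least $1/3$. So the algorithm fails for some $b$ and some naming. ∎

## Appendix B: Proof of Theorem 4.5

Put

$$T=\lceil H\ln(4H/\epsilon)\rceil,\quad \eta=\frac{\epsilon}{40HT},\quad \delta=\frac{\eta}{n^2},\quad \rho=\frac{\delta}{4n},\quad m=\lceil8\delta^{-2}\ln(2/\rho)\rceil.$$

**Step 1: Refining the model.** Let $\Pi_0$ partition $\mathcal S_1$ by reward. Suppose $\Pi_{j-1}$ has blocks $B_j,C_j$ such that the numbers $\mathbb P_1(C_j|x)$, $x\in B_j$, span an interval longer than $n\delta$. Two consecutive values then differ by more than $\delta$. Split $B_j$ at their midpoint $\theta_j$ to obtain $\Pi_j$.

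This process stops at a partition $\Pi=\Pi_k$ with $k\le n-1$. Let $p_x$ be the law of the block of a successor of $x$. If $x$ and $x'$ lie in the same block, then

$$\mathrm{TV}(p_x,p_{x'})\le n^2\delta/2\le\eta.\tag{5}$$

For each block $B$, let $p_B=p_x$ for a fixed $x\in B$.

**Step 2: The encoder.** For $y\in\mathcal S_2$, let $\phi_0(y)$ be the block of $\Pi_0$ with reward $R_2(y)$, or $\bot$ if there is none.

To compute $\phi_j(y)$, run $\phi_{j-1}(y)$ and return the result unless it is $B_j$. In that case, draw $m$ successors of $y$ and run $\phi_{j-1}$ independently on each. Compare the frequency of $C_j$ with $\theta_j$ and return the corresponding part of $B_j$.

By induction, $\phi=\phi_k$ uses fewer than $(m+1)^k$ calls. Whenever $\phi(y)=B\ne\bot$, every state of $B$ has reward $R_2(y)$.

We claim that if $d(x,y)=0$, then $\phi_j(y)$ is the block of $x$ in $\Pi_j$ with probability at least $1-j\rho$. By (1), $x$ and $y$ have equal rewards and their successors can be coupled at distance zero. This proves the claim for $j=0$.

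For the induction step, each successor trial returns $C_j$ with probability within $(j-1)\rho\le\delta/4$ of $\mathbb P_1(C_j|x)$. For $x\in B_j$, the latter number is more than $\delta/2$ from $\theta_j$. Hoeffding's inequality bounds the additional failure probability by $\rho$, which proves the claim.

**Step 3: The statistic.** Let $\nu_y$ be the law of $\phi(Y')$ for $Y'\sim\mathbb P_2(\cdot|y)$. Define $\Delta(y,B)=\mathrm{TV}(\nu_y,p_B)$ and $\Delta(y,\bot)=1$. Let $(Y_t)$ be an environment trajectory from $s'$, and let $\Phi_t=\phi(Y_t)$ be computed with fresh randomness. Set

$$U=\Pr(s\notin\Phi_0)+\sum_{t<T}\mathbb E\,\Delta(Y_t,\Phi_t),$$

where $\bot$ is treated as the empty set.

Suppose $d(s,s')=0$. Then every $Y_t$ is at distance zero from some model state $x$. By Step 2, $x\in\Phi_t$ except with probability $\eta$, and $\mathrm{TV}(\nu_{Y_t},p_x)\le\eta$. With (5), this gives $\mathbb E\,\Delta(Y_t,\Phi_t)\le3\eta$. Hence $U\le4T\eta$.

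For an arbitrary environment, construct a causal coupling as follows. While $X_t\in\Phi_t$, couple the block of $X_{t+1}$ maximally with $\Phi_{t+1}$. Then draw $X_{t+1}$ given its block and $Y_{t+1}$ given $\Phi_{t+1}$. After the first disagreement, continue independently. Both marginal processes have the required laws.

By (5), a disagreement occurs by time $T$ with probability at most $U+T\eta$. The rewards agree until the first disagreement. Therefore (2) gives

$$d(s,s')\le H(U+T\eta)+\gamma^TH\le H(U+T\eta)+\epsilon/4.$$

In particular, $d(s,s')\ge\epsilon$ implies $U\ge29T\eta$.

**Step 4: Estimating the statistic.** Replace each $\nu_y$ by the empirical law of $\lceil(n+1)/\eta^2\rceil$ samples. Its expected total variation error is at most $\eta$, so the resulting estimate of $U$ has bias at most $T\eta$. Averaging over $O(\eta^{-2})$ trajectories adds error at most $T\eta$ with probability $2/3$.

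The test reports distance zero exactly when the estimate is at most $15T\eta$. It uses $\mathrm{poly}(nH/\epsilon)\,(m+1)^{n}=(nH/\epsilon)^{O(n)}$ calls. ∎
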